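# Existence, uniqueness and branching for inertial primal-dual dynamics with Hessian-driven damping and extrapolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In convex minimization, Hessian-driven damping makes inertial dynamics well posed for every proper lower semicontinuous convex function. We ask whether this remains true for the primal-dual system of Sun, He and Long, in which the damping acts on extrapolated gradients. Global solutions always exist. However, for every nonzero coupling operator there are strongly convex $C^1$ data for which two solutions share their initial position and velocity. If one of the two spaces has dimension at least three, two moduli of continuity for the gradients guarantee uniqueness exactly when at least one of them satisfies Osgood's condition. For scalar variables we find the exact time at which branching becomes possible. Uniqueness does hold for linear programs, convex quadratic programs and matrix games. Finally, if a saddle point exists, then every solution converges to one.

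**AMS classification.** 34A12; 34A60; 37N40; 90C25.

## 1. Introduction

Hessian-driven damping was introduced by Alvarez et al. [1] for minimizing a convex function $f$. Attouch et al. [3] combined it with vanishing viscous damping in the system
$$\ddot x+\frac{\alpha}{t}\dot x+\gamma\frac{d}{dt}\nabla f(x)+\nabla f(x)=0.\tag{1}$$
Besides attenuating oscillations, the Hessian term allows such systems to be rewritten as Lipschitz perturbations of a subgradient flow. Hence they have a unique global solution for every proper lower semicontinuous (lsc) convex $f$, see [2,3].

Now consider the saddle point problem
$$\min_{x\in\mathbb R^n}\max_{y\in\mathbb R^m}\ \mathcal L(x,y):=f(x)+\langle Kx,y\rangle-g(y),\tag{2}$$
where $f,g$ are convex and $K$ is linear. For $f,g\in C^2$, Sun, He and Long [15] proposed the system
$$\begin{cases}\ddot x+\frac{\alpha}{t^q}\dot x+\left(\gamma\frac{d}{dt}+t^s\right)\nabla_x\mathcal L_t(x,y+\theta\dot y)=0,\\[2pt] \ddot y+\frac{\alpha}{t^q}\dot y-\left(\gamma\frac{d}{dt}+t^s\right)\nabla_y\mathcal L_t(x+\theta\dot x,y)=0,\end{cases}\tag{3}$$
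where $\alpha>1$, $0<q<1$, $\gamma,s,c,p>0$, and
$$\mathcal L_t=\mathcal L+\frac{c}{2t^p}\left(\|x\|^2-\|y\|^2\right),\qquad \theta(t)=\frac{t^{2q+s}-2\gamma qt^{2q-1}+\gamma t^q}{(\alpha-1)(t^{q+s}-\gamma qt^{q-1})}.$$
For a given global solution they obtained gap estimates and convergence to the minimal norm saddle point.

Zhang and Zhang [18] studied a system of the same structure with general coefficients, and proved existence and uniqueness for smooth data. Wang and Peypouquet [17] and Li and Xiao [12] use Hessian terms that do not act on extrapolated gradients. Without Hessian-driven damping, He and Fang [11] proved convergence of trajectories for $C^1$ data. To our knowledge, it has not been asked whether (3) inherits the well-posedness of (1) for all convex data.

The question is delicate because differentiating the extrapolated gradients puts the nonsymmetric matrix
$$M(t)=\begin{pmatrix}I&\gamma\theta(t)K^*\\-\gamma\theta(t)K&I\end{pmatrix}$$
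in front of the acceleration. The closest earlier results concern complementarity problems. There, Mandelbaum (see [6]) and Stewart [13,14] showed that a positive definite nonsymmetric matrix does not guarantee uniqueness. Mandelbaum's example uses a corner of the constraint set and a specially designed input. System (3) has no input and its coefficients are fixed analytic functions. We show that it can branch even without constraints.

Our contributions are as follows.

- **(i)** System (3) has global solutions for all proper lsc convex $f,g$. They are unique for all such data if and only if $K=0$.
- **(ii)** Solutions are unique if just one of $f,g$ has an Osgood continuous gradient. For $K\ne0$ and $\max\{n,m\}\ge3$, every pair of non-Osgood moduli allows branching at any prescribed time. For $n=m=1$, uniqueness for all data holds exactly as long as $\gamma\theta(t)|K|\le1$.
- **(iii)** Solutions are unique if $f$ and $g$ are sums of analytic and polyhedral convex functions.
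- **(iv)** If (2) has a saddle point, every solution converges to one, without any smoothness assumption.

Section 2 defines solutions and collects known tools. Section 3 treats existence and uniqueness, Section 4 constructs branching solutions, and Section 5 studies the asymptotic behavior.

## 2. Preliminaries

Throughout, $f$ and $g$ are proper, lsc and convex. We take $t_0\ge1$ with $t_0^{s+1}>\gamma q$, so that $\theta>0$ on $[t_0,\infty)$. The letter $C$ denotes constants that may change from line to line. Put
$$z=(x,y),\quad F(z)=f(x)+g(y),\quad Sz=(K^*y,-Kx),\quad \epsilon(t)=ct^{-p}.$$
Then $S^*=-S$, and the set of saddle points is $\Omega=\{z:-Sz\in\partial F(z)\}$.

A *solution* of (3) is a pair $(z,w)$ of locally absolutely continuous functions, with $\dot z\in L^2_{\rm loc}$, such that $G:=(w-\dot z)/\gamma$ satisfies
$$G\in\partial F(z)+\epsilon z+S(z+\theta\dot z),\qquad \dot w+\alpha t^{-q}\dot z+t^sG=0\quad\text{a.e.}\tag{4}$$
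Its Cauchy data are $(z(t_0),w(t_0))$. If $F\in C^1$, prescribing these is equivalent to prescribing $(z(t_0),\dot z(t_0))$. If $F\in C^2$, these are the classical solutions of (3).

As in [1–3], we pass to a first-order form. Set
$$\kappa=\gamma\theta,\quad d=t^s/\gamma,\quad b_0=\alpha t^{-q}-d,\quad b=b_0+\gamma\epsilon,\quad \ell=\dot b_0+db_0.$$
With $v=w+b_0z$, $M=I+\kappa S$ and $B=bI+\gamma S$, system (4) becomes
$$M\dot z+\xi=v-Bz,\qquad \xi\in\gamma\partial F(z),\qquad \dot v=-dv+\ell z.\tag{5}$$
Note that $\langle Mu,u\rangle=\|u\|^2$. Sections 3 and 4 use only that $\kappa,b,d,\ell$ are real analytic, that $\kappa,d>0$, and that $\kappa(t)\to\infty$.

A *modulus* is a concave increasing bijection $\omega$ of $[0,\infty)$. The ratio $\omega(r)/r$ is then nonincreasing. We call $\omega$ *Osgood* if $\int_0^1dr/\omega(r)=\infty$. A real-valued differentiable function belongs to $C^{1,\omega}_{\rm loc}$ if, on each bounded set, its gradient has modulus of continuity $C\omega$.

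We use three known results. The symbols $T_Q$ and $N_Q$ denote tangent and normal cones.

**Lemma 2.1** ([8, Lemme 3.3]). *Let $\Phi$ be proper, lsc and convex. If $z\in H^1$, $\xi\in L^2$ and $\xi\in\partial\Phi(z)$ a.e. on a compact interval, then $\Phi(z)$ is absolutely continuous there, with derivative $\langle\xi,\dot z\rangle$.*

**Lemma 2.2** ([10, Lemma 2E.4]). *Let $Q$ be a convex polyhedron, $z\in N_Q(\xi)$ and $Q'=T_Q(\xi)\cap z^\perp$. For $(\xi',z')$ near $0$, one has $z+z'\in N_Q(\xi+\xi')$ if and only if $z'\in N_{Q'}(\xi')$.*

**Lemma 2.3** ([4, Theorem 4.11]). *Let $\omega$ be a modulus, $\Sigma\subset\mathbb R^k$, $\psi:\Sigma\to\mathbb R$ and $\Xi:\Sigma\to\mathbb R^k$. For $X,X'\in\Sigma$ put*
$$D=\psi(X)-\psi(X')-\langle\Xi(X'),X-X'\rangle,\qquad\Delta=\|\Xi(X)-\Xi(X')\|.$$
*Suppose that there is $C_0>0$ with $D\ge\Delta\,\omega^{-1}(\Delta/C_0)$ for all $X,X'$. Then $\psi$ has a convex $C^1$ extension to $\mathbb R^k$ whose gradient equals $\Xi$ on $\Sigma$ and has modulus of continuity $C\omega$.*

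The cited theorem needs only the weaker inequality $D\ge C_0\int_0^{\Delta/C_0}\omega^{-1}$.

## 3. Existence and uniqueness of trajectories

We first show that existence requires no smoothness.

**Theorem 3.1.** *For all Cauchy data with $z(t_0)\in\operatorname{dom}F$, system (3) has a solution on $[t_0,\infty)$.*

*Proof.* Let $\Phi_\lambda$, $0<\lambda\le1$, be the Moreau envelope of $\gamma F$. Replacing $\gamma\partial F$ by $\nabla\Phi_\lambda$ in (5) gives a Lipschitz equation, which has a global solution $(z_\lambda,v_\lambda)$ with the given data.

Fix $T>t_0$ and put $Y(t)=\int_{t_0}^t\|\dot z_\lambda\|^2$. Testing with $\dot z_\lambda$ gives, for $t\le T$,
$$\tfrac12Y(t)+\Phi_\lambda(z_\lambda(t))\le\gamma F(z(t_0))+C\int_{t_0}^t\left(\|z_\lambda\|^2+\|v_\lambda\|^2\right).$$
Uniformly in $\lambda$, we have $\Phi_\lambda\ge-C(1+\|\cdot\|)$ and $\|z_\lambda\|^2+\|v_\lambda\|^2\le C(1+Y)$. Hence $Y\le C+C\int_{t_0}^tY$. By Gronwall's lemma, $z_\lambda$ and $v_\lambda$ are bounded in $H^1(t_0,T)$, and so $\xi_\lambda=\nabla\Phi_\lambda(z_\lambda)$ is bounded in $L^2(t_0,T)$.

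Along a diagonal subsequence $\lambda\to0$, these functions converge weakly in those spaces for every $T$, and $z_\lambda,v_\lambda$ converge locally uniformly. The linear equations pass to the limit. So does the inclusion $\xi_\lambda\in\gamma\partial F(z_\lambda-\lambda\xi_\lambda)$, because the graph of a maximal monotone operator in $L^2$ is strongly-weakly closed. ∎

**Theorem 3.2.** *Two solutions with the same Cauchy data coincide on $[t_0,T]$ in each of the following cases:*

- **(i)** *$K=0$, or one of $f,g$ belongs to $C^{1,\omega}_{\rm loc}$ for an Osgood modulus $\omega$;*
- **(ii)** *$n=m=1$ and $\gamma\theta|K|\le1$ on $[t_0,T]$.*

*Proof.* Let $e=(e_x,e_y)$, $\zeta=(\zeta_x,\zeta_y)$ and $\tilde v$ be the differences of the functions $z$, $\xi$ and $v$ in (5). Then
$$M\dot e+\zeta=\tilde v-Be,\qquad\langle\zeta_x,e_x\rangle\ge0,\qquad\langle\zeta_y,e_y\rangle\ge0.$$

(i) Exchanging $(x,f,K)$ with $(y,g,-K^*)$ if necessary, we may assume that $\|K^*\zeta_y\|\le C\omega(\|e_y\|)$ with $\omega$ Osgood. Put
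$$P=I+\kappa^2K^*K,\quad u=e_y-\kappa Ke_x,\quad\rho^2=\langle Pe_x,e_x\rangle+\|u\|^2+\|\tilde v\|^2.$$
Then $\rho$ is comparable to $\|e\|+\|\tilde v\|$. Eliminating $\dot e_y$ gives
$$P\dot e_x=-\zeta_x+\kappa K^*\zeta_y+O(\rho),\qquad\dot u=-\zeta_y+O(\rho).$$
Therefore
$$\tfrac12\tfrac{d}{dt}\rho^2\le-\langle\zeta,e\rangle+2\kappa\langle K^*\zeta_y,e_x\rangle+C\rho^2\le C\rho\,\omega(\rho).$$
Since $\rho(t_0)=0$, Osgood's condition gives $\rho\equiv0$.

(ii) Put $k=\kappa K$. Since $\kappa$ is analytic and nonconstant, $|k|<1$ at all but finitely many times. Let $u=Me$ and $\rho=\|u\|_\infty+\|\tilde v\|$. Then
$$\dot u=-\zeta+O(\rho),\qquad(1+k^2)e=(u_1-ku_2,\ u_2+ku_1).$$
If $|k|<1$ and $|u_i|=\|u\|_\infty>0$, then $e_iu_i>0$, and hence $\zeta_iu_i\ge0$. It follows that $\dot\rho\le C\rho$ a.e., so $\rho\equiv0$. ∎

**Remark 1.** Part (i) covers the minimization of an arbitrary proper lsc convex function under linear equality constraints, since $g$ is then linear. The threshold $1$ in (ii) is the one known for the planar Skorokhod problem [6].

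In the next result both functions may be nonsmooth, and $K$ is arbitrary.

**Theorem 3.3.** *Suppose that each of $f,g$ is the sum of a real analytic convex function and a proper polyhedral convex function. Then solutions of (3) are uniquely determined by their Cauchy data.*

*Proof.* It suffices to prove uniqueness on a short interval to the right of an arbitrary time. Translate this time and the current position to $0$. Near $0$, the polyhedral part of $\gamma F$ equals, up to a constant, the support function $\sigma_Q$ of its subdifferential $Q$ at $0$. The set $Q$ is a nonempty polyhedron. Thus (5) takes the form
$$M\dot z+\xi=R(t,z,v),\qquad\dot v=\tilde R(t,z,v),\qquad z\in N_Q(\xi),\tag{6}$$
with $R,\tilde R$ analytic, $z(0)=0$ and $v(0)$ given.

*Step 1: a formal solution.* We seek series $z=\sum_{j\ge0}z_jt^{j+1}$ and $\xi=\sum_{j\ge0}\xi_jt^j$, with $v$ determined by its equation. The coefficient of $t^j$ in the first equation reads
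$$(j+1)M(0)z_j+\xi_j=r_j,$$
where $r_j$ depends only on $v(0),z_0,\dots,z_{j-1}$.

Starting with $Q_0=Q$, impose $z_j\in N_{Q_j}(\xi_j)$ and set $Q_{j+1}=T_{Q_j}(\xi_j)\cap z_j^\perp$. Each step is a variational inequality for $\xi_j$ with the positive definite matrix $M(0)^{-1}$, so it is solvable. The sets $Q_j$, $j\ge1$, are cones. By Lemma 2.2 and downward induction on $j$, each truncation to the indices $j\le J$ satisfies $z(t)\in N_Q(\xi(t))$ for small $t>0$.

*Step 2: convergence.* The graph of $N_Q$ is the union of finitely many polyhedra $E\times N_E$. Here $E$ is a face of $Q$, and $N_E$ is the normal cone at its relative interior points. Each truncation is polynomial, so it stays in one of these polyhedra for all small $t>0$. Fix a face $E$ that occurs for infinitely many $J$. Then:

$(*)$ If an affine function is nonnegative on $E\times N_E$, its value on the formal series $(\xi,z)$ is zero or has a positive leading coefficient.

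Let $L$ be the subspace parallel to $\operatorname{aff}E$, and let $\Pi$ be the orthogonal projection onto $L^\perp\supset N_E$. By $(*)$, all $z_j$ lie in $L^\perp$, and $\xi_j\in L$ for $j\ge1$. So $(z,v)$ formally solves
$$\Pi M\dot z=\Pi(R-\xi_0),\qquad\dot v=\tilde R,\qquad z\in L^\perp.$$
This is an analytic ordinary differential equation, because $\Pi M$ is invertible on $L^\perp$. By Cauchy's theorem the series converge. Call their sums $\bar z,\bar v,\bar\xi$. Using $(*)$ and $\bar z(0)=0$, we obtain, for small $t\ge0$,
$$\bar\xi\in E,\qquad\bar z\in N_E,\qquad\dot{\bar z}\in N_E.\tag{7}$$

*Step 3: comparison.* Let $(z,v,\xi)$ be any solution of (6) with the same data. Put
$$e=z-\bar z,\qquad D=\sigma_Q(z)-\langle\bar\xi,z\rangle\ge0,\qquad\Psi(t)=D(t)+\tfrac12\int_0^t\|\dot e\|^2.$$
By (7), $\langle\xi-\bar\xi,\dot{\bar z}\rangle\le0$. Lemma 2.1 therefore gives
$$\dot D\le\langle\xi-\bar\xi,\dot e\rangle-\langle\dot{\bar\xi},z\rangle.$$
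Moreover, $\xi-\bar\xi=-M\dot e+O(\sup_{[0,t]}\|e\|)$ and $\sup_{[0,t]}\|e\|^2\le2t\Psi(t)$. Hence
$$\dot\Psi\le Ct\Psi-\langle\dot{\bar\xi},z\rangle.\tag{8}$$
In particular, $\Psi=O(t)$.

Fix an integer $j\ge1$ and put $\mu=j-\frac12$ and $\eta=\bar\xi-\frac t\mu\dot{\bar\xi}\in\operatorname{aff}E$. Let $\varphi_i\ge0$ be finitely many affine inequalities defining $E$. If $\varphi_i(\bar\xi)\equiv0$, then $\varphi_i(\eta)\equiv0$. Otherwise $\varphi_i(\bar\xi)$ has a leading term $c_it^{k_i}$ with $c_i>0$, and
$$\varphi_i(\eta)=c_i(1-k_i/\mu)t^{k_i}+O(t^{k_i+1}).$$
For small $t$, this is nonnegative if $k_i<j$, and it is $O(t^j)$ if $k_i\ge j$. By Hoffman's error bound, the projection $\eta'$ of $\eta$ onto $E$ satisfies $\|\eta-\eta'\|\le C_jt^j$. We may take $C_j=0$ once $j$ exceeds all the $k_i$.

Since $\langle\eta',z\rangle\le\sigma_Q(z)$, and $\eta-\eta'\in L$ is orthogonal to $\bar z$,
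$$-\tfrac t\mu\langle\dot{\bar\xi},z\rangle=\langle\eta-\bar\xi,z\rangle\le D+\langle\eta-\eta',e\rangle\le\Psi+C_jt^j\sqrt{2t\Psi}.$$
Insert this in (8) and use Young's inequality. For small $t$,
$$\dot\Psi\le\frac{j-\frac14}{t}\Psi+4\mu^2C_j^2t^{2j}.$$
If $\Psi=O(t^j)$, we multiply by $t^{1/4-j}$ and integrate from $0$ to get $\Psi\le4\mu^2C_j^2t^{2j+1}$. By induction, this bound holds near $0$ for every $j$. Choosing $j$ with $C_j=0$ gives $\Psi=0$ near $0$. Thus every solution coincides there with $(\bar z,\bar v)$. ∎

**Remark 2.** Theorem 3.3 covers linear and convex quadratic programs, matrix games and $\ell_1$ penalties. The strategy of comparing with an analytic solution comes from Ballard's work on impact dynamics [5], where the mass matrix is symmetric. Step 1 follows the order-by-order construction used for complementarity systems [16]. Analytic coefficients alone do not ensure uniqueness for general oblique reflection [7]. Our proof uses the positive definiteness of $M$ in (8).

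## 4. Branching of trajectories

We say that (3) *branches at* $T\ge t_0$ if it has two global solutions that coincide on $[t_0,T]$ and have different positions at all times $t>T$ close to $T$.

We begin with reductions common to both constructions. Translate time so that $T=0$. We look for
$$\gamma F=\tfrac12\|\cdot\|^2+\Phi,\qquad\Phi(x,y)=\Phi_1(x)+\Phi_2(y),$$
where $\Phi$ is convex and $C^1$, and $\nabla\Phi$ grows at most linearly. We absorb the quadratic term in (5) by renaming $b+1$ as $b$. It suffices to find two solutions with the same data on some interval $[0,\tau]$. Indeed, Peano's theorem extends both forward, and provides a common backward extension to the initial time.

Choose orthonormal coordinates in which $\langle Kx,y\rangle=\sum_j\sigma_jx_jy_j$, with $\sigma_1=\|K\|$. Write $\nabla\Phi=(\xi,\eta)$ and $v=(v^x,v^y)$. Then (5) reads
$$\dot x_j+\kappa\sigma_j\dot y_j+\xi_j=v_j^x-bx_j-\gamma\sigma_jy_j,\qquad\dot v^x_j=-dv_j^x+\ell x_j,\tag{9}$$
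$$\dot y_j-\kappa\sigma_j\dot x_j+\eta_j=v_j^y-by_j+\gamma\sigma_jx_j,\qquad\dot v^y_j=-dv_j^y+\ell y_j.\tag{10}$$
For $j>m$ we set $\sigma_j=0$ and $y_j=v_j^y=0$. Coordinates not mentioned below are kept at zero, and $\Phi$ does not depend on them. Put $k=\kappa(0)\sigma_1$.

The first construction uses only $(x_1,y_1)$. It rests on a parametric resonance.

**Lemma 4.1.** *Let $k>1$ and $M_0=\begin{pmatrix}1&k\\-k&1\end{pmatrix}$. There are $\Theta>0$, $V\in\mathbb R^2$ and a smooth $\Theta$-periodic positive definite diagonal matrix function $H$ such that:*

- **(i)** *the equation $M_0(W'+W)+HW=V$ has a $\Theta$-periodic solution with positive components;*
- **(ii)** *the equation $M_0e'+He=0$ has Floquet multipliers with $|\lambda_1|>\exp(3\Theta)$ and $|\lambda_2|<1$.*

*Proof.* For $0<\mu<1$ put $h=-(1+k^2)\ln(1-\mu)$, $H_1=\operatorname{diag}(h,0)$ and $H_2=\operatorname{diag}(0,h)$. The matrices $A_i=\exp(-M_0^{-1}H_i)$ are
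$$A_1=\begin{pmatrix}1-\mu&0\\-k\mu&1\end{pmatrix},\qquad A_2=\begin{pmatrix}1&k\mu\\0&1-\mu\end{pmatrix}.$$
The product $A_2A_1$ has trace $2(1-\mu)-k^2\mu^2$ and determinant $(1-\mu)^2$. Its eigenvalues tend to $-k^2$ and $0$ as $\mu\to1$. Fix $\mu$, and then $\Theta$, so that they satisfy the inequalities in (ii).

Let $W_0=(1,k)$. The points $W_0$, $A_1W_0=(1-\mu)W_0$ and $A_2A_1W_0$ have positive components. Define $V$ by
$$W_0=\exp(-\Theta)A_2A_1W_0+(1-\exp(-\Theta))M_0^{-1}V.\tag{11}$$

First let $H$ be the periodic function equal to $H_1/\varepsilon$ on $[0,\varepsilon)$, to $H_2/\varepsilon$ on $[\varepsilon,2\varepsilon)$, and to $0$ on $[2\varepsilon,\Theta)$. As $\varepsilon\to0$, the period map in (ii) tends to $A_2A_1$. The period map in (i) tends to the affine map on the right of (11), whose linear part does not have the eigenvalue $1$.

For small $\varepsilon$, the equation in (i) therefore has a periodic solution. Its orbit tends to the boundary of the triangle with the three vertices above, because each of the three limiting motions is rectilinear. Thus (i) and (ii) hold for small $\varepsilon$. Both persist when $H$ is approximated in $L^1(0,\Theta)$ by a smooth periodic positive definite diagonal matrix function. ∎

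**Theorem 4.2.** *Let $n,m\ge1$ and $\gamma\theta(T)\|K\|>1$. There are strongly convex $f,g$, with locally $\frac12$-Hölder gradients, for which (3) branches at $T$.*

*Proof.* We work in the plane of $(x_1,y_1)$, where $M(t)=M_0+O(t)$. With $H,W,V$ from Lemma 4.1, put
$$z^0(t)=\int_0^trW(\ln r)\,dr.$$
Let $v^0$ solve $\dot v^0=-dv^0+\ell z^0$ with $v^0(0)=-V/d(0)$, and define $\xi^0=v^0-Bz^0-M\dot z^0$. Since $\ddot z^0=(W+W')(\ln t)$, Lemma 4.1(i) gives
$$\dot\xi^0(t)=(HW)(\ln t)+O(t),\qquad\ddot\xi^0(t)=O(1/t).$$
So the components of $z^0$ and $\xi^0$ increase strictly on some interval $[0,\tau]$.

For $i=1,2$, define $\Phi_i'(z_i^0(t))=\xi_i^0(t)$ on this interval, and extend $\Phi_i'$ continuously by constants. Then $\Phi_i$ is convex and $(z^0,v^0)$ is a solution. We have $z_i^0\asymp t^2$ and $\dot z_i^0\asymp t$, and differentiation gives
$$\Phi_i''(z_i^0(t))=t^{-1}H_{ii}(\ln t)+O(1),\qquad\Phi_i'''(z^0_i(t))=O(t^{-3}).\tag{12}$$
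In particular, $\Phi_i''(r)=O(r^{-1/2})$ as $r\downarrow0$, so $\Phi_i'$ is $\frac12$-Hölder.

Let $\lambda=\Theta^{-1}\ln|\lambda_1|>3$, and let $U(t,r)$ be the evolution operator of $\dot e=-t^{-1}M_0^{-1}H(\ln t)e$. By Floquet theory, $\|U(t,r)\|\le C(t/r)^\lambda$ for $0<r\le t$. This linear equation also has a solution $e_*$ with $C^{-1}t^\lambda\le\|e_*(t)\|\le t^\lambda$.

The function $z^0+e$, with $e(0)=0$, gives a solution with the same data if
$$\dot e=-t^{-1}M_0^{-1}H(\ln t)e+\mathcal N(e),$$
where
$$\mathcal N(e)=M^{-1}\left(\tilde v-Be-\nabla\Phi(z^0+e)+\nabla\Phi(z^0)\right)+t^{-1}M_0^{-1}H(\ln t)e$$
and $\dot{\tilde v}=-d\tilde v+\ell e$, $\tilde v(0)=0$.

For small $\tau'$, consider continuous functions with $\|e\|_*:=\sup_{0<t\le\tau'}t^{-\lambda}\|e(t)\|\le2$. For these, (12) and $\lambda>3$ give $\nabla^2\Phi(z^0+e)=t^{-1}H(\ln t)+O(1)$. Hence $\mathcal N(0)=0$ and
$$\|\mathcal N(e)(t)-\mathcal N(\hat e)(t)\|\le Ct^\lambda\|e-\hat e\|_*.$$
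The map
$$e\mapsto e_*+\int_0^tU(t,r)\mathcal N(e)(r)\,dr$$
thus has Lipschitz constant $C\tau'$. For small $\tau'$ it is a contraction of this ball. Its fixed point satisfies $e=e_*+O(t^{\lambda+1})$, so $e(t)\ne0$ for small $t>0$. ∎

With three primal variables, branching occurs for arbitrarily weak coupling and for any gradient regularity short of Osgood's condition. In the construction, $(x_1,y_1)$ oscillates with growing amplitude. The variable $x_2$ compensates for the times at which $\xi_1x_1<0$, so that the forces are compatible with convexity. The variable $x_3$ serves as a clock.

**Theorem 4.3.** *Let $K\ne0$, $\max\{n,m\}\ge3$ and $T\ge t_0$. Let $\omega_1,\omega_2$ be moduli that are not Osgood. There are strongly convex $f\in C^{1,\omega_1}_{\rm loc}$ and $g\in C^{1,\omega_2}_{\rm loc}$ for which (3) branches at $T$.*

*Proof.* By symmetry, assume that $n\ge3$. The modulus $\omega(r)=\min\{\omega_1(r),\omega_2(r),\sqrt r\}$ is not Osgood. Choose $\delta\in(0,1)$ so small that
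$$\frac{5\pi}{16(e^{2\pi\delta}-1)}\ge\frac{25}{2k^2}+8.\tag{13}$$
Define $A(t)$ by $\int_0^{A}dr/\omega(r)=\delta t$, and put $a=\omega(A)$ and $\phi=\delta^{-1}\ln A$. Then
$$\dot A=\delta a,\quad\dot\phi=\frac aA,\quad a^2\le A\le\delta ta,\quad0\le\dot a\le\frac{\delta a^2}{A}\le1,\quad\int_0^taA=\frac{A^2}{2\delta}.\tag{14}$$
All estimates below are on a small interval $[0,\tau]$. The symbol $o(\cdot)$ refers to $t\downarrow0$, and constants may depend on $\delta$. All components of $z(0)$ and $v(0)$ are zero, except $v_3^x(0)$.

*Step 1: the oscillating pair.* Put
$$\Phi_2(y)=\int_0^{|y_1|}\omega,\qquad y_1=A\sin^3\phi,\qquad\eta_1=\operatorname{sgn}(y_1)\,\omega(|y_1|).$$
The gradient of $\Phi_2$ has modulus of continuity $2\omega$. By (14), the function
$$\dot y_1=a\sin^2\phi\,(\delta\sin\phi+3\cos\phi)$$
is Lipschitz and $O(a)$. The same holds for $\eta_1$. Indeed, it is continuous, and $|\dot\eta_1|\le|y_1|^{-1/2}|\dot y_1|\le4$ a.e. between consecutive zeros of $y_1$.

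For $j=1$, solve the linear equation (10) for $x_1$, and define $\xi_1$ by (9). Then $x_1=O(A)$, and $\dot x_1,\xi_1$ are Lipschitz and $O(a)$. Since $A=o(a)$,
$$k\dot x_1=\dot y_1+\eta_1+o(a),\qquad\xi_1=-\dot x_1-k\dot y_1+o(a).\tag{15}$$
Integration by parts now yields
$$R(t):=\int_0^t\xi_1x_1=\int_0^t\eta_1y_1-\tfrac12x_1^2-kx_1y_1+\tfrac12y_1^2+o(A^2).\tag{16}$$

To estimate these terms, use $\phi$ as the variable. Then $A=e^{\delta\phi}$ and $\eta_1\,dt=\operatorname{sgn}(\sin\phi)J(\phi)\,d\phi$, where
$$J(\phi)=\frac{A}{\omega(A)}\,\omega\!\left(A|\sin\phi|^3\right).$$
Since $\omega$ is increasing and concave,
$$A|\sin\phi|^3\le J(\phi)\le A,\qquad J(\phi-\pi)\le J(\phi).$$
The alternating series estimate gives
$$\Big|\int_0^t\eta_1\Big|\le\int_{\phi-\pi}^{\phi}\sum_{i\ge0}(-1)^iJ(r-i\pi)\,dr\le\pi A.$$
By (15), $|kx_1|\le5A$ for small $t$. On the other hand, summing over intervals of length $\pi$,
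$$\int_0^t\eta_1y_1\ge\int_{-\infty}^{\phi}e^{2\delta r}\sin^6r\,dr\ge\frac{5\pi}{16}\,\frac{A^2}{e^{2\pi\delta}-1}.$$
Together with (13) and (16), these bounds show that $2A^2\le R\le CA^2$ for small $t$.

*Step 2: the compensating variable.* Put
$$P=1+\kappa(0)^2\sigma_2^2,\qquad x_2=\sqrt{2(R-A^2)/P}.$$
Then $x_2\asymp A$ and
$$Px_2\dot x_2=\xi_1x_1-2\delta aA.\tag{17}$$
The right side is $O(aA)$, and its derivative is $O(A+a^2)=O(A)$. Hence $\dot x_2=O(a)$ and $\ddot x_2=O(1)$ a.e.

For $j=2$, solve (10) for $y_2$ with $\eta_2=0$, and define $\xi_2$ by (9). Then $y_2=O(A)$, the function $\xi_2$ is Lipschitz, and $\xi_2=-P\dot x_2+o(a)$. Write $\hat x=(x_1,x_2)$ and $\hat\xi=(\xi_1,\xi_2)$. By (17), for small $t$,
$$\langle\hat\xi,\hat x\rangle\ge\delta aA,\qquad\|\hat\xi\|+\|\dot{\hat x}\|\le Ca,\qquad\hat\xi\text{ is Lipschitz}.\tag{18}$$

*Step 3: the clock.* Put $x_3=t$. For $j=3$, solve (10) for $y_3$ with $\eta_3=0$, and define $\xi_3$ by (9). These functions are smooth. The number $\dot\xi_3(0)$ equals $-d(0)v_3^x(0)$ plus a quantity independent of $v_3^x(0)$. Choose $v_3^x(0)$ so that $\dot\xi_3(0)=2$. Then $1\le\dot\xi_3\le3$ for small $t$.

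*Step 4: construction of $\Phi_1$.* On $\Sigma=\{(\pm\hat x(t),t):0\le t\le\tau\}\subset\mathbb R^3$, prescribe the gradients and values
$$\Xi=(\pm\hat\xi(t),\xi_3(t)),\qquad\psi=\int_0^t\left(\xi_3+\langle\hat\xi,\dot{\hat x}\rangle\right).$$
We verify the hypothesis of Lemma 2.3 for points $X,X'$ with parameters $t,t'$. Write $h=|t-t'|$, $a'=a(t')$ and $A'=A(t')$.

If the signs agree, then $\Delta\le Ch$. For small $\tau$, (18) gives
$$D=D_0:=\int_{t'}^t\left(\xi_3(r)-\xi_3(t')+\langle\hat\xi(r)-\hat\xi(t'),\dot{\hat x}(r)\rangle\right)dr\ge\left(\tfrac12-Ca(\tau)\right)h^2\ge\tfrac14h^2.$$

If the signs differ, then $\Delta\le C(h+a')$ and $D=D_0+2\langle\hat\xi(t'),\hat x(t)\rangle$. Since $\|\hat x(t)-\hat x(t')\|\le C(a'+h)h$, we obtain, for small $\tau$,
$$D\ge\tfrac14h^2+2\delta a'A'-Ca'(a'+h)h\ge\tfrac18h^2+\delta a'A'.$$
The last step uses $Ca'^2h\le h^2/16+4C^2a'^4$ and $a'^4\le a(\tau)\,a'A'$.

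Consequently, there is a constant $C_1\ge1$ such that every pair with $\Delta>0$ satisfies one of the following:

- $\Delta\le C_1h$ and $D/\Delta\ge h/C_1$, if the signs agree or $h\ge a'$;
- $\Delta\le C_1\omega(A')$ and $D/\Delta\ge A'/C_1$, otherwise.

Since $h\le C\omega(h)$ on $[0,\tau]$, both alternatives give $\Delta\le C_0\,\omega(D/\Delta)$ for a fixed $C_0$. Pairs with $\Delta=0$ satisfy $D\ge0$. Lemma 2.3 now provides a convex function $\Phi_1(x_1,x_2,x_3)$ whose gradient equals $\Xi$ on $\Sigma$ and has modulus of continuity $C\omega$.

The functions constructed above solve (9)–(10) for this $\Phi$. Reversing the sign of all components with $j=1,2$ gives another solution with the same data, since $\Phi_2$ is even. The two positions differ for $0<t\le\tau$, because $x_2>0$. ∎

Since $\theta(t)\to\infty$, Theorems 3.2, 4.2 and 4.3 give the following characterization.

**Corollary 4.4.** *Fix the parameters of (3) and the operator $K$.*

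- **(i)** *Global solutions are unique for all proper lsc convex $f,g$ and all Cauchy data if and only if $K=0$.*
- **(ii)** *Let $K\ne0$ and $\max\{n,m\}\ge3$. Solutions are unique for all convex $f\in C^{1,\omega_1}_{\rm loc}$, $g\in C^{1,\omega_2}_{\rm loc}$ and all Cauchy data if and only if*
$$\int_0^1\left(\frac1{\omega_1(r)}+\frac1{\omega_2(r)}\right)dr=\infty.$$
- **(iii)** *Let $n=m=1$ and $T>t_0$. Solutions on $[t_0,T]$ are unique for all proper lsc convex $f,g$ and all Cauchy data if and only if $\gamma|K|\max_{[t_0,T]}\theta\le1$.*

**Remark 3.** If one gradient has modulus $r\ln(1/r)$ near $0$, the other function may be arbitrary. In the setting of (ii), the modulus $r\ln^{1+\varepsilon}(1/r)$ for both gradients is not enough, even with strong convexity. If $\theta$ is replaced by $0$, then $M=I$, and monotonicity gives uniqueness for all convex data, as in [2,3]. So it is the extrapolation that destroys the well-posedness known for (1).

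## 5. Convergence of all trajectories

Branching does not prevent convergence. We show this with the energy function of [15], anchored at an arbitrary point of $\operatorname{dom}F$.

**Theorem 5.1.** *Let $\Omega\ne\emptyset$, and let $(z,w)$ be any global solution of (3). There are $C$ and $t_1$ such that, for all $t\ge t_1$ and $(x',y')\in\operatorname{dom}F$,*
$$\mathcal L(x(t),y')-\mathcal L(x',y(t))\le\frac{C\left(1+\|(x',y')\|^2\right)}{t^{\min\{p,\,2q+s\}}}.\tag{19}$$
*Moreover, $z(t)$ converges to a point of $\Omega$. If $p\le q+s+1$, the limit is $\operatorname{Proj}_\Omega0$.*

*Proof.* Put
$$\beta=t^{q+s}-\gamma qt^{q-1},\qquad\nu=1-qt^{q-1},\qquad\Lambda=t^q(\beta+\gamma\nu)=(\alpha-1)\beta\theta.$$
For $u=(x',y')\in\operatorname{dom}F$, the left side of (19) is $\Gamma_u=F(z)-F(u)+\langle Su,z\rangle$. Define $h_u=\Gamma_u+\frac\epsilon2\|z\|^2$ and $\mathcal E_u=\Lambda h_u+Q_u$, where
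$$Q_u=\tfrac12\|(\alpha-1)(z-u)+t^qw\|^2+\tfrac{\alpha-1}2\nu\|z-u\|^2.$$
By (4), the vector inside the first norm has derivative $-\nu\dot z-\beta G$. Hence
$$\dot Q_u=-t^q\nu\|\dot z\|^2-\gamma t^q\beta\|G\|^2-(\alpha-1)\beta\langle G,z-u+\theta\dot z\rangle+\tfrac{\alpha-1}2\dot\nu\|z-u\|^2.$$
Skew-symmetry of $S$, convexity, Lemma 2.1 and $\dot\epsilon\le0$ give
$$\langle G,z-u+\theta\dot z\rangle\ge h_u+\theta\dot h_u+\tfrac\epsilon2\left(\|z-u\|^2-\|u\|^2\right).$$
Put $\varrho=1/\theta-\dot\Lambda/\Lambda\sim(\alpha-1)t^{-q}$. For some $c_0>0$ and all large $t$, we obtain
$$\dot{\mathcal E}_u\le-\varrho\Lambda h_u-c_0t^q\|w\|^2+\tfrac{\alpha-1}2\left(\beta\epsilon\|u\|^2+(\dot\nu-\beta\epsilon)\|z-u\|^2\right).\tag{20}$$

Let $N(t)=\max\{1,t^{2q+s-p}\}$, which is nondecreasing. First take $u\in\Omega$, so that $\Gamma_u\ge0$.

**Case I:** $p>q+s+1$. Here $\beta\epsilon$ and $\dot\nu$ are integrable. By (20) and Gronwall's lemma, $\mathcal E_u$ has a finite limit and
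$$\int^\infty t^{-q}\left(\Lambda h_u+\|t^qw\|^2\right)dt<\infty.\tag{21}$$

**Case II:** $p\le q+s+1$. Here $\dot\nu=o(\beta\epsilon)$. Put $\chi=c_1\min\{t^{-q},t^{q+s-p}\}$ with $c_1>0$ small. Then $\int^\infty\chi=\infty$ and $\beta\epsilon\asymp\chi N$. For large $t$, we have $\chi\le\varrho$ and
$$\dot{\mathcal E}_u\le-\varrho\Lambda h_u-\chi Q_u+\tfrac{\alpha-1}2\beta\epsilon\|u\|^2\le\chi(CN-\mathcal E_u).\tag{22}$$

In both cases $\mathcal E_u=O(N)$. Since $\mathcal E_u\ge\frac12\Lambda\epsilon\|z\|^2+Q_u$, the trajectory $z$ is bounded and $\|t^qw\|^2=O(N)$.

Now let $u\in\operatorname{dom}F$ be arbitrary. Then $Q_u\le CN(1+\|u\|^2)$, and (20) gives
$$\dot{\mathcal E}_u\le\varrho\left(CN(1+\|u\|^2)-\mathcal E_u\right),\qquad t\ge t_1,$$
with $C,t_1$ independent of $u$. Also $\mathcal E_u(t_1)\le C(1+\|u\|^2)$, since $F$ has an affine minorant. Hence $\Lambda\Gamma_u\le\mathcal E_u\le CN(1+\|u\|^2)$, which is (19). By lower semicontinuity, every cluster point of $z$ lies in $\Omega$.

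*Convergence in Case I.* For $u,u'\in\Omega$ we have $F(u')-F(u)+\langle Su,u'\rangle=0$. So $u\mapsto h_u(t)$ is affine on $\Omega$. Apply (21) to finitely many points that affinely span $\Omega$. This gives times $t_j\to\infty$ along which $t^qw\to0$ and $\Lambda h_u\to0$ for every $u\in\Omega$. Passing to a subsequence, $z(t_j)\to u\in\Omega$, and then $\mathcal E_u(t_j)\to0$. Since $\mathcal E_u$ has a limit, $z(t)\to u$.

*Convergence in Case II.* Let $u=\operatorname{Proj}_\Omega0$, $\tilde h=h_u-\frac\epsilon2\|u\|^2$ and $\tilde{\mathcal E}=\Lambda\tilde h+Q_u$. All cluster points lie in $\Omega$, so
$$\tilde h\ge\tfrac\epsilon2\left(\|z\|^2-\|u\|^2\right)\ge-o(\epsilon).$$
The first inequality in (22) gives
$$\dot{\tilde{\mathcal E}}\le-\varrho\Lambda\tilde h-\chi Q_u-\tfrac12\Lambda\dot\epsilon\|u\|^2\le-\chi\tilde{\mathcal E}+o(\chi N).$$
Thus $\limsup\tilde{\mathcal E}/N\le0$. If $p\ge2q+s$, this implies $Q_u\to0$. If $p<2q+s$, it implies $\limsup\|z\|\le\|u\|$, so $u$ is the only cluster point. In either case $z(t)\to u$. ∎

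**Remark 4.** The results of [15] assume $f,g\in C^2$ and either $p>q+s+1$, or $p<1$ with further restrictions. Theorem 5.1 applies to every branch, to nonsmooth data and to every $p>0$. Its last step adapts an argument of Cominetti, Peypouquet and Sorin [9] for first-order flows.

## 6. Conclusion

In system (3), Hessian-driven damping still yields global solutions for all proper lsc convex data, and these solutions converge whenever a saddle point exists. Uniqueness for all such data fails for every nonzero coupling. It is recovered when one gradient is Osgood continuous, or when the data are sums of analytic and polyhedral functions.

Two questions remain open. We have not determined the optimal moduli for uniqueness when $\max\{n,m\}\le2$. We also do not know whether, for $p>q+s+1$, two branches with the same Cauchy data can converge to different saddle points.
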